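# Two Points Suffice: The Approximate Subdifferential of a Monotone Norm of Convex Functions

Claude

*Autonomous unpublished manuscript*

We give a short proof of Volle's formula for the ε-subdifferential, ε > 0, of $N(f,g)$, where $N$ is a monotone norm and $f,g$ are nonnegative proper lower semicontinuous convex functions on a Hausdorff locally convex space. The proof compares affine minorants at two points and uses no conjugate functions. Volle's formulas for the conjugate of $N(f,g)$ (when the domains meet) and for its exact subdifferential (where $f$ and $g$ are finite and continuous) follow as corollaries.

**Keywords:** Monotone norms, affine minorants, separation, approximate subdifferentials.

## 1. Introduction

Given two convex functions $f,g:X\to[0,+\infty]$ on a real Hausdorff locally convex space, one often needs the subgradients of $f+g$, of $\max(f,g)$, or of $(f^p+g^p)^{1/p}$. These functions occur, for example, when two constraints are merged into one. Each has the form

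$$h(u)=N(f(u),g(u)),$$

where $N$ is a *monotone* norm on $\mathbb R^2$, that is, a norm which is nondecreasing on $\mathbb R^2_+$ for the product order. We write $h=N(f,g)$, and we give $N$ the value $+\infty$ when one of its arguments is $+\infty$.

Volle's study of this operation culminates in a formula for $\partial_\varepsilon h(x)$ ([10], Theorem 4.6). It holds for lower semicontinuous $f,g$, for $x\in\operatorname{dom}f\cap\operatorname{dom}g$ and for $\varepsilon>0$, with no qualification condition. It is restated below as Theorem 4.1. Its forerunners are the rules for sums and maxima in [6], [7].

The proof in [10] works with conjugates. One forms an infimum $\varphi$ of infimal convolutions of perspectives of $f^*$ and $g^*$, checks that $\varphi$ is convex, computes $\varphi^*$, and obtains $h^*=\overline\varphi$ by biconjugation on $X^*$. One then invokes a theorem expressing the level sets of $\overline\varphi$ as closures of strict level sets of $\varphi$, and decomposes those sets. Later treatments of the supremum ([9], Proposition 3.1) and of the sum ([2], Theorem 3) likewise use biconjugation on $X^*$ followed by a density result for strict level sets. The variant in [5], Theorem 2, also rests on biconjugation, and carries an additional intersection over $\delta>\varepsilon$.

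We replace this chain by one observation. If a slope can be separated from the candidate set in a direction $d$, then the values of affine minorants at $x$ and $x+d$ locate a point between them at which the ε-subgradient inequality fails. This is Proposition 3.1, whose proof involves no limiting process. Volle's formula is that proposition applied to one explicit family of affine functions.

Only the argument is offered as new. The statement of Proposition 3.1 is essentially the affine case of [9], Proposition 3.1. Describing convex functions by sets of affine minorants is classical [8], and calculus rules are deduced from a formula for suprema in [4]. Our planar step is the usual separation argument for theorems of the alternative and minimax theorems; see [1], [3].

Section 2 proves two classical preliminaries, section 3 gives the two-point argument, and section 4 applies it to $N(f,g)$. No result of [10] is assumed.

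## 2. Affine minorants and monotone norms

The dual $X^*$ carries the weak* topology, so its continuous linear forms are the evaluations at points of $X$. We use separation in two standard forms.

**(S1)** In a locally convex space, if a point lies outside a nonempty closed convex set, some continuous linear form is larger at that point than its supremum over the set.

**(S2)** If a nonempty convex set $K\subset\mathbb R^2$ misses the quadrant $]0,+\infty[^2$, there is $t\in[0,1]$ such that $(1-t)p+tq\le0$ for all $(p,q)\in K$.

For (S2), separate $K$ from the quadrant by a nonzero linear form. Being bounded below on the quadrant, the form has nonnegative coefficients and infimum $0$ there.

All affine functions below are continuous, and $\nabla\ell\in X^*$ denotes the slope of $\ell$. If $k:X\to\mathbb R\cup\{+\infty\}$ is finite at $x$ and $\varepsilon\ge0$, then

$$\partial_\varepsilon k(x)=\{y\in X^*: k(x)-\varepsilon+\langle u-x,y\rangle\le k(u)\ \text{ for all }u\in X\}.$$

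This set is closed, and its definition can be rewritten as

$$\partial_\varepsilon k(x)=\{\nabla a:\ a\text{ affine},\ a\le k,\ a(x)=k(x)-\varepsilon\}.\tag{2.1}$$

Let $\Gamma_0^+(X)$ be the set of proper lower semicontinuous convex functions $X\to[0,+\infty]$.

**Lemma 2.1.** *Each $f\in\Gamma_0^+(X)$ is the supremum of its affine minorants.*

**Proof.** Let $r<f(u)$. By (S1) there are an affine function $a$ and a real $\alpha$ with $a(u)>\alpha r$ and $a(v)\le\alpha s$ for all $(v,s)$ in the epigraph of $f$. As $s$ can be arbitrarily large, $\alpha\ge0$. As $s\ge0$, both inequalities survive a small increase of $\alpha$, so we may take $\alpha>0$. Then $a/\alpha\le f$ and $a(u)/\alpha>r$. □

Now let $N$ be a monotone norm. The nonnegative part of its dual unit ball is the compact convex set

$$B_+=\{(\lambda,\mu)\in\mathbb R^2_+:\ \lambda r+\mu s\le N(r,s)\ \text{ for all }(r,s)\in\mathbb R^2\}.$$

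Let $E_+$ be the set of maximal elements of $B_+$ for the product order. Let $B_+^*$ and $E_+^*$ consist of the elements of $B_+$ and $E_+$ whose coordinates are both positive.

**Lemma 2.2.**

a) *Every element of $B_+$ is majorized by an element of $E_+$.*

b) *For all $r,s\in[0,+\infty]$, one has $N(r,s)=\sup\{\lambda r+\mu s:(\lambda,\mu)\in B_+^*\}$.*

**Proof.** a) Maximize $\lambda+\mu$ over the compact set of majorants in $B_+$ of the given element.

b) For $r,s>0$, take a linear form $(\lambda,\mu)$ which minorizes $N$ and equals it at $(r,s)$. Then $\mu s\le N(0,s)\le N(r,s)=\lambda r+\mu s$, so $\lambda\ge0$; similarly $\mu\ge0$. Thus $N$ is the support function of $B_+$ on the open quadrant, and by continuity on $\mathbb R^2_+$.

Since $N(1,0)>0$ and $N(0,1)>0$, the set $B_+$ has a point with $\lambda>0$ and a point with $\mu>0$. Their midpoint lies in $B_+^*$, and the segments issuing from it show that $B_+^*$ is dense in $B_+$. This proves b) for finite $r,s$. Otherwise both sides are $+\infty$. □

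## 3. Convex families of affine functions: a two-point argument

**Proposition 3.1.** *Let $\mathcal A$ be a convex set of continuous affine functions on $X$, whose pointwise supremum $h$ is finite at $x$. For every $\varepsilon>0$,*

$$\partial_\varepsilon h(x)=\overline S,\qquad\text{where}\quad S=\{\nabla\ell:\ \ell\in\mathcal A,\ \ell(x)\ge h(x)-\varepsilon\}.$$

**Proof.** The set $S$ is nonempty, convex, and contained in the closed set $\partial_\varepsilon h(x)$. Let $y\notin\overline S$ and put

$$m(u)=h(x)-\varepsilon+\langle u-x,y\rangle .$$

We must find a point where $h<m$.

By (S1), after rescaling the separating vector, there is $d\in X$ with $\langle d,v-y\rangle\le-\varepsilon-1$ for all $v\in S$. So whenever $\ell\in\mathcal A$ satisfies $(\ell-m)(x)\ge0$, we have

$$(\ell-m)(x+d)=(\ell-m)(x)+\langle d,\nabla\ell-y\rangle\le\varepsilon-\varepsilon-1=-1 .$$

The convex set

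$$K=\big\{\big((\ell-m)(x),\ (\ell-m)(x+d)+1\big):\ \ell\in\mathcal A\big\}$$

therefore misses $]0,+\infty[^2$. Since $\ell-m$ is affine, (S2) gives one $t\in[0,1]$ such that $(\ell-m)(x+td)+t\le0$ for all $\ell\in\mathcal A$. In other words,

$$h(x+td)\le m(x+td)-t .$$

As $h(x)>m(x)$, we have $t>0$, and $x+td$ is the required point. □

## 4. The calculus of $N(f,g)$

Throughout this section $N$ is a monotone norm on $\mathbb R^2$ and $h=N(f,g)$.

**Theorem 4.1** ([10], Theorem 4.6). *Let $f,g\in\Gamma_0^+(X)$, $x\in\operatorname{dom}f\cap\operatorname{dom}g$ and $\varepsilon>0$. Then*

$$\partial_\varepsilon h(x)=\overline{\bigcup_{(\lambda,\mu)\in E_+^*}\ \bigcup_{\substack{\varepsilon_1\ge0,\ \varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon+\lambda f(x)+\mu g(x)-h(x)}}\lambda\,\partial_{\varepsilon_1/\lambda}f(x)+\mu\,\partial_{\varepsilon_2/\mu}g(x)}\ .\tag{4.1}$$

**Proof.** Consider

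$$\mathcal A=\{a+b:\ a,b\text{ affine},\ a\le\lambda f,\ b\le\mu g\ \text{ for some }(\lambda,\mu)\in B_+^*\}.\tag{4.2}$$

This set is convex, because $B_+^*$ is convex and the constraints are linear in $(a,b,\lambda,\mu)$. By Lemmas 2.1 and 2.2 b), its supremum is $\sup_{B_+^*}(\lambda f+\mu g)=h$. So Proposition 3.1 applies, and it remains to read off $S$.

Since $f,g\ge0$, Lemma 2.2 a) shows that $\mathcal A$ is unchanged when $B_+^*$ is replaced by $E_+^*$. Since $a$ may be lowered by a constant, $S$ consists of the slopes $\nabla a+\nabla b$ for which $a(x)+b(x)=h(x)-\varepsilon$. In terms of the nonnegative gaps

$$\varepsilon_1=\lambda f(x)-a(x),\qquad\varepsilon_2=\mu g(x)-b(x),$$

this equation is the condition on $\varepsilon_1+\varepsilon_2$ in (4.1). For fixed $\lambda,\mu,\varepsilon_1,\varepsilon_2$, (2.1) says that $\nabla a$ ranges over $\lambda\partial_{\varepsilon_1/\lambda}f(x)$ and $\nabla b$ over $\mu\partial_{\varepsilon_2/\mu}g(x)$. Hence $S$ is exactly the union in (4.1). □

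The other two theorems of [10] now follow. The first is the conjugate formula from which the original proof starts.

**Corollary 4.2** ([10], Theorem 4.5). *Let $f,g\in\Gamma_0^+(X)$ with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. Then the conjugate $h^*(y)=\sup_u(\langle u,y\rangle-h(u))$ is the weak\* lower semicontinuous hull $\overline\varphi$ of the convex function*

$$\varphi(y)=\inf\{\lambda f^*(v/\lambda)+\mu g^*(w/\mu):\ (\lambda,\mu)\in B_+^*,\ v+w=y\}.$$

**Proof.** An affine function $a$ of slope $v$ minorizes $\lambda f$ if and only if $-a(0)\ge\lambda f^*(v/\lambda)$. Thus, with $\mathcal A$ as in (4.2),

$$\varphi(y)=\inf\{-\ell(0):\ \ell\in\mathcal A,\ \nabla\ell=y\}.$$

It follows that $\varphi$ is convex and $\varphi\ge h^*$. As $h^*$ is lower semicontinuous, $\overline\varphi\ge h^*$.

Conversely, let $r>h^*(y)$ and $x\in\operatorname{dom}h$. Then $\varepsilon:=r+h(x)-\langle x,y\rangle$ is positive and $y\in\partial_\varepsilon h(x)$. Proposition 3.1 gives a net $\ell_i\in\mathcal A$ with $\nabla\ell_i\to y$ and $\ell_i(x)\ge\langle x,y\rangle-r$. Consequently

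$$\varphi(\nabla\ell_i)\le\langle x,\nabla\ell_i\rangle-\ell_i(x)\le r+\langle x,\nabla\ell_i-y\rangle\longrightarrow r,$$

and $\overline\varphi(y)\le r$. □

For the exact subdifferential we let $\varepsilon$ tend to $0$. We need two further textbook facts (see [11]). A convex function which is finite and continuous at $x$ is continuous near $x$ and has a subgradient at $x$. The polar of a neighborhood of $0$ is weak* compact (Alaoglu–Bourbaki).

**Corollary 4.3** ([10], Theorem 4.3). *Let $f,g:X\to[0,+\infty]$ be convex, and finite and continuous at $x$. Then*

$$\partial h(x)=\bigcup_{\substack{(\lambda,\mu)\in E_+\\ \lambda f(x)+\mu g(x)=h(x)}}\lambda\,\partial f(x)+\mu\,\partial g(x).$$

**Proof.** The inclusion $\supset$ follows from $\lambda f+\mu g\le h$ on $\operatorname{dom}h$. For the converse we may assume $f,g\in\Gamma_0^+(X)$. Indeed, replacing $f,g$ by their lower semicontinuous hulls changes none of the convex functions $f,g,h$ near $x$, and hence none of their subdifferentials at $x$.

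Let $y\in\partial h(x)$. In (4.1), the three numbers $\varepsilon_1$, $\varepsilon_2$ and $h(x)-\lambda f(x)-\mu g(x)$ are nonnegative with sum $\varepsilon$. We thus obtain nets $\delta_i\to0$ in $]0,1]$, $(\lambda_i,\mu_i)\in B_+^*$, $v_i\in\partial_{\delta_i}(\lambda_if)(x)$ and $w_i\in\partial_{\delta_i}(\mu_ig)(x)$ such that

$$v_i+w_i\to y,\qquad\lambda_if(x)+\mu_ig(x)\to h(x).$$

As $f,g$ are bounded near $x$ and $B_+$ is bounded, the forms $v_i,w_i$ are uniformly bounded above on a neighborhood of $0$. A subnet of $(\lambda_i,\mu_i,v_i,w_i)$ therefore converges to some $(\lambda,\mu,v,w)$, with $(\lambda,\mu)\in B_+$, $v+w=y$ and $\lambda f(x)+\mu g(x)=h(x)$. In the limit,

$$\lambda f(x)+\langle u-x,v\rangle\le\lambda f(u)\qquad(u\in\operatorname{dom}f),\tag{4.3}$$

and likewise for $\mu,g,w$.

Replace $(\lambda,\mu)$ by a majorant in $E_+$. The numbers $\lambda f(x)$ and $\mu g(x)$ do not change, since neither decreases and their sum cannot exceed $h(x)$. So (4.3) persists. If $\lambda>0$, it says that $v\in\lambda\partial f(x)$. If $\lambda=0$, it forces $v=0$, and the same conclusion holds because $\partial f(x)\neq\emptyset$. Similarly $w\in\mu\partial g(x)$. □

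We close with the three examples of the introduction.

1) For $N(r,s)=|r|+|s|$, the set $E_+^*$ is $\{(1,1)\}$. Then (4.1) is the qualification-free sum rule for $f,g\in\Gamma_0^+(X)$, with $\varepsilon_1+\varepsilon_2=\varepsilon$ (see [6], [7]).

2) For $N(r,s)=\max(|r|,|s|)$, the multipliers in (4.1) are the positive $\lambda,\mu$ with $\lambda+\mu=1$. This is the rule of [6] for the maximum, again for $f,g\in\Gamma_0^+(X)$.

3) For $N(r,s)=(|r|^p+|s|^p)^{1/p}$ with $1<p<+\infty$, they are the positive $\lambda,\mu$ with $\lambda^q+\mu^q=1$, where $1/p+1/q=1$.

## References

[1] J.M. Borwein, D. Zhuang: On Fan's minimax theorem, Math. Programming 34, 1986, 232–234.

[2] R. Correa, A. Hantoute, M.A. López: Convex regularization and subdifferential calculus, arXiv:2410.01436, 2024.

[3] K. Fan, I. Glicksberg, A.J. Hoffman: Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8, 1957, 617–622.

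[4] A. Hantoute, M.A. López, C. Zălinescu: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions, SIAM J. Optim. 19, 2008, 863–882.

[5] A. Hantoute, A. Svensson: A general representation of δ-normal sets to sublevels of convex functions, arXiv:1710.10187, 2017.

[6] J.-B. Hiriart-Urruty, M. Moussaoui, A. Seeger, M. Volle: Subdifferential calculus without qualification conditions, using approximate subdifferentials: a survey, Nonlinear Anal. 24, 1995, 1727–1754.

[7] J.-B. Hiriart-Urruty, R.R. Phelps: Subdifferential calculus using ε-subdifferentials, J. Funct. Anal. 118, 1993, 154–166.

[8] S.S. Kutateladze, A.M. Rubinov: Minkowski duality and its applications, Russian Math. Surveys 27, No. 3, 1972, 137–191.

[9] P. Pérez-Aros: Formulae for the conjugate and the subdifferential of the supremum function, arXiv:1712.09318, 2017.

[10] M. Volle: The use of monotone norms in epigraphical analysis, J. Convex Anal. 1, 1994, 203–224.

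[11] C. Zălinescu: Convex Analysis in General Vector Spaces, World Scientific, 2002.
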